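\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Vf}{V_{\mathrm{f}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Minimax Linear Optimal Control of Positive Systems\\ with Indefinite Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gurpegui, Tegling and Rantzer solved a class of minimax problems with positive dynamics, linear cost and homogeneous constraints, under a sign condition on the cost. We study this class without the sign condition, on any invariant proper cone. Suppose first that controllers must be stabilizing and that disturbances are summable. For an arbitrary linear cost, we prove that if the value is finite at every initial state, then it is linear, and we identify the solution of the Bellman equation that gives it. The value is attained by a controller with one scalar memory state, and memory can be indispensable. If, in addition, the disturbance-free Bellman inequality is feasible, then a sparse static linear gain is optimal and is found by a regularized value iteration. On the orthant, this feasibility means that no steady state has negative cost. No detectability assumption is needed. For the original problem, which has no stability requirement, we weaken the sign condition to asymptotic nonnegativity of the value iterates, which is necessary for the original conclusion.
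\end{abstract}

\section{Introduction}
\subsection{Motivation}
Few minimax control problems have a Bellman equation that reduces to finitely many unknowns. The classical case is the linear-quadratic game behind $H_\infty$ control~\cite{BB}. Building on~\cite{R22}, Gurpegui, Tegling and Rantzer~\cite{GTR} found another, in which the dynamics are positive, the cost is linear, and both inputs are bounded by linear functions of the state. They showed that the value is linear and that a sparse linear feedback is optimal. Their proof rests on a sign condition on the cost, which makes value iteration monotone.

The theory has since grown in several directions. Without an adversary, uniqueness, stability and policy iteration are understood for nonnegative costs under observability assumptions~\cite{LR,LB}. Pates and Rantzer~\cite{PR} replaced the orthant by general cones, and Al Ahdab and Leth~\cite{AL} added risk sensitivity, again with nonnegative costs. Minimax problems have been treated in continuous time~\cite{GJTR} and in adaptive control on cones~\cite{R25}. To our knowledge, none of these works covers costs of arbitrary sign in the presence of an adversary.

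Two limitations of~\cite{GTR} therefore remain. The sign condition excludes every problem in which the controller can secure a profit, and the optimal controller may leave the plant unstable. In linear-quadratic theory, Willems~\cite{Willems} dealt with both issues by making stability a constraint. We do the same for the minimax problem, with summable disturbances, and we also return to the problem as originally posed.
\begin{itemize}
\item Theorem~\ref{thm:main} treats arbitrary linear costs under the stability constraint. If the value is finite everywhere, it is linear and is attained by a controller that stores one number.
\item Theorem~\ref{thm:linear} assumes that the disturbance-free Bellman inequality is feasible. It recovers the three equivalent conditions of~\cite{GTR} in modified form, with an optimal gain that is linear, sparse and stabilizing. Section~\ref{sec:ex} shows that without this assumption every stabilizing static policy can have infinite cost although the value is finite.
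\item Theorem~\ref{thm:free} has no stability constraint. It contains the main theorem of~\cite{GTR} and replaces the sign condition by one that is necessary for its conclusion.
\end{itemize}

The proof of Theorem~\ref{thm:main} does not use value iteration for the cost. Linearity comes from superposing strategies, together with Martin's determinacy theorem~\cite{Martin,Kechris}. The main step then converts almost optimal disturbance strategies into a single linear one. Some further ingredients have known precedents. Selecting stabilizing policies by a small state penalty is a device used by Bertsekas~\cite{Bertsekas}; we pair it with a larger penalty on the disturbance. For games on finite graphs, it is known that negative weights can make memory necessary~\cite{BGHM}, and strategies that keep an account of past gains are standard~\cite{CD}. Lemma~\ref{lem:feedback} adapts the construction of Lyapunov functions for homogeneous systems by optimal control~\cite{Grune}.

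\subsection{Problem Setup}
Let $\cC\subset\R^n$ be a proper cone, that is, a closed, convex, pointed cone with nonempty interior. Consider
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+Fw(t),\qquad x(0)=x_0\in\cC,\qquad |u|\le Ex,\quad |w|\le Gx,
\end{equation}
with control $u\in\R^m$, disturbance $w\in\R^l$ and stage cost
\[
g(x,u,w)=s^\top x+r^\top u-\gamma^\top w .
\]
Inputs that satisfy the bounds in~\eqref{eq:sys} are called admissible, and no others are considered. Our standing assumption is that the problem is well defined on $\cC$:
\begin{equation}\label{eq:inv}
Ex\ge0,\quad Gx\ge0,\quad Ax+Bu+Fw\in\cC\qquad\text{for all $x\in\cC$ and all admissible $u,w$.}
\end{equation}
For $\cC=\R^n_+$ this says that $E\ge0$, $G\ge0$ and $A\ge|B|E+|F|G$, as in~\cite{GTR}. We do not assume the sign condition of~\cite{GTR}, which is
\begin{equation}\label{eq:sign}
s\ge E^\top|r|-G^\top|\gamma| .
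\end{equation}

A controller $\mu$ chooses $u(t)$ as an arbitrary function of $x_0,w(0),\dots,w(t-1)$. It is \emph{stabilizing} from $x_0$ if every admissible $w\in\ell_1$ produces $x\in\ell_1$. We study two values:
\begin{equation}\label{eq:values}
V(x_0)=\inf_{\mu\text{ stabilizing}}\ \sup_{w\in\ell_1}\ \sum_{t=0}^\infty g(t),
\qquad
\Vf(x_0)=\inf_{\mu}\ \sup_{w}\ \limsup_{N\to\infty}\sum_{t<N}g(t).
\end{equation}
The first series converges absolutely, and $\inf\emptyset=+\infty$. The free-endpoint value $\Vf$ is that of~\cite{GTR}, except that controllers may have memory.

\subsection{Notation}
The symbols $\le$, $|\cdot|$ and $(\cdot)_+=\max\{\cdot,0\}$ act elementwise, $\one$ is the vector of ones, and $\|\cdot\|$ is the $1$-norm. We write $x^+=Ax+Bu+Fw$, and $g(t)$ for the value of $g$ at time $t$, and likewise for other functions. A matrix is Schur if its spectral radius is less than one.

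The relation $y\preceq z$ means that $y^\top x\le z^\top x$ for all $x\in\cC$. For vectors, the words least, monotone and increasing refer to this partial order. Fix an interior point $\bar x$ of $\cC$ and a vector $e$ with $e^\top x\ge\|x\|$ on $\cC$. On the orthant, $\preceq$ is $\le$ and one can take $\bar x=e=\one$. For $h\succeq0$, the norm $\|h\|$ is at most a constant times $h^\top\bar x$. Hence an increasing sequence $h_k$ converges whenever $h_k^\top\bar x$ is bounded.

For $\sigma\in[-1,1]^m$ and $\tau\in[-1,1]^l$, put
\[
K_\sigma=\diag(\sigma)E,\qquad L_\tau=\diag(\tau)G,\qquad M_{\sigma\tau}=A-BK_\sigma+FL_\tau .
\]
The admissible inputs at $x$ are exactly $u=-K_\sigma x$ and $w=L_\tau x$. By~\eqref{eq:inv}, $M_{\sigma\tau}\cC\subseteq\cC$.

\section{MAIN RESULTS}
The Bellman equation of~\cite{GTR} is $p=T(p)$, where
\begin{equation}\label{eq:T}
T(y)=T_0(y)+G^\top|F^\top y-\gamma|,\qquad T_0(y)=s+A^\top y-E^\top|r+B^\top y| .
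\end{equation}
Let $\Sigma(y)$ be the set of $\sigma\in\{-1,1\}^m$ with $\diag(\sigma)(r+B^\top y)=|r+B^\top y|$. Let $\Theta(y)$ be the set of $\tau\in\{-1,0,1\}^l$ with $\diag(\tau)(F^\top y-\gamma)=|F^\top y-\gamma|$. Optimizing each input coordinate separately gives, for $x\in\cC$,
\begin{equation}\label{eq:saddle}
\begin{aligned}
g+y^\top x^+&\le T(y)^\top x &&\text{if } u=-K_\sigma x,\ \sigma\in\Sigma(y),\\
g+y^\top x^+&\ge T(y)^\top x &&\text{if } w=L_\tau x,\ \tau\in\Theta(y).
\end{aligned}
\end{equation}
Thus $T(y)^\top x=\min_u\max_w[g+y^\top x^+]$, and $T$ is monotone by~\eqref{eq:inv}.

The Bellman equation can have many solutions. Given a solution $p$, define the \emph{regrets} of the two players,
\[
a(x,u)=|r+B^\top p|^\top Ex+(r+B^\top p)^\top u,\qquad
b(x,w)=|F^\top p-\gamma|^\top Gx-(F^\top p-\gamma)^\top w .
\]
Both are nonnegative for admissible inputs, and
\begin{equation}\label{eq:regret}
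g+p^\top x^+=p^\top x+a(x,u)-b(x,w).
\end{equation}
We call $p$ \emph{stabilizing} if $A-BK_\sigma$ is Schur for some $\sigma\in\Sigma(p)$. We call $p$ \emph{self-financing} if from every $x_0\in\cC$ there is a trajectory with $w=0$, $x(t)\to0$ and
\begin{equation}\label{eq:sf}
\sum_{t\le N}a(t)\le\sum_{t<N}b(t)\qquad\text{for all }N\ge0 .
\end{equation}
In words, the controller pays for stabilization out of what the idle disturbance has already given up. Every stabilizing solution is self-financing, because $u=-K_\sigma x$ gives $a=0$.

\begin{thm}\label{thm:main}
Assume~\eqref{eq:inv}. Let $s,r,\gamma$ be any vectors for which $V(x_0)>-\infty$ for all $x_0\in\cC$. The following are equivalent:
\begin{enumerate}[(i)]
\item $V(x_0)$ is finite for every $x_0\in\cC$.
\item The Bellman equation has a self-financing solution.
\end{enumerate}
In that case there is a least self-financing solution $p$, and $V(x_0)=p^\top x_0$. For every $x_0$ the value is attained by one controller of the form
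\begin{equation}\label{eq:ctrl}
u(t)=\kappa(x(t),\beta(t)),\qquad \beta(t+1)=\beta(t)-a(t)+b(t),\qquad \beta(0)=0 .
\end{equation}
For every admissible disturbance, this controller keeps $\beta\ge0$ and satisfies
\begin{equation}\label{eq:gain}
\sum_{t<N}\|x(t)\|\le c\Big(\|x_0\|+\sum_{t<N}\|w(t)\|\Big),
\end{equation}
where $c$ is independent of $x_0$, $w$ and $N$. Moreover, $M_{\sigma\tau}$ is Schur for some $\sigma\in\Sigma(p)$ and $\tau\in\Theta(p)$.
\end{thm}

\begin{thm}\label{thm:linear}
Assume~\eqref{eq:inv}, and suppose that some $q\in\R^n$ satisfies
\begin{equation}\label{eq:q}
q\preceq T_0(q).
\end{equation}
The following are equivalent:
\begin{enumerate}[(i)]
\item $V(x_0)$ is finite for every $x_0\in\cC$.
\item For all small $\delta>0$, the sequence given by $p_0^\delta=q$ and
\begin{equation}\label{eq:rvi}
p^\delta_{k+1}=T_0(p_k^\delta)+G^\top\big(|F^\top p_k^\delta-\gamma|-\delta\one\big)_++\delta^2e
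\end{equation}
has a finite limit $p^\delta$, and $p^\delta$ has a finite limit as $\delta\downarrow0$.
\item The Bellman equation has a stabilizing solution.
\item There are $\sigma\in\{-1,1\}^m$ and $y\in\R^n$ such that $A-BK_\sigma$ is Schur and
\[
y\succeq s-K_\sigma^\top r+(A-BK_\sigma)^\top y+G^\top|F^\top y-\gamma| .
\]
\end{enumerate}
In that case $V(x_0)=p^\top x_0$, where $p=\lim_{\delta\downarrow0}p^\delta$ is the least stabilizing solution and the least $y$ in (iv). The law $u=-K_\sigma x$ is optimal among all stabilizing controllers whenever $\sigma\in\Sigma(p)$ and $A-BK_\sigma$ is Schur. For small $\delta$, every $\sigma\in\Sigma(p^\delta)$ has these two properties.
\end{thm}

\begin{thm}\label{thm:free}
Assume~\eqref{eq:inv}. Let $p_0=0$ and $p_{k+1}=T(p_k)$, and suppose that
\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}p_k^\top x\ge0\qquad\text{for all }x\in\cC .
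\end{equation}
The following are equivalent:
\begin{enumerate}[(i)]
\item $\Vf(x_0)$ is finite for every $x_0\in\cC$.
\item The sequence $p_k$ converges.
\item The Bellman equation has a solution $p\succeq0$.
\end{enumerate}
In that case $\Vf(x_0)=p^\top x_0$, where $p=\lim_kp_k$ is the least solution in (iii). The law $u=-K_\sigma x$ is optimal for every $\sigma$ in the convex hull of $\Sigma(p)$.
\end{thm}

\begin{rem}
On the orthant, \eqref{eq:sign} says that $p_1\ge0$, which implies~\eqref{eq:liminf} by monotonicity. So Theorem~\ref{thm:free} contains~\cite[Theorem~1]{GTR}. The conclusion of that theorem, that $p_k$ converges to a nonnegative vector, also implies~\eqref{eq:liminf}. Two systems without inputs clarify the condition. For $x^+=(0,x_1)$ and $s=(-1,2)$, \eqref{eq:sign} fails and~\eqref{eq:liminf} holds. For $x^+=(x_2,x_1)$ and $s=(1,-1)$, \eqref{eq:liminf} fails and $\Vf(x)=(x_1-x_2)_+$ is finite but not linear. Thus the linearity in Theorem~\ref{thm:main} is false without the stability constraint.
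\end{rem}

\begin{rem}
Condition~\eqref{eq:q} holds with $q=0$ if $s\succeq E^\top|r|$. On the orthant, it is the feasibility in $(q,\zeta)$ of the linear inequalities $q-A^\top q+E^\top\zeta\le s$ and $\pm(r+B^\top q)\le\zeta$. By Farkas' lemma, it fails exactly when there are $x\ge0$ and $|u|\le Ex$ with
\[
x=Ax+Bu,\qquad s^\top x+r^\top u<0 .
\]
So on the orthant, \eqref{eq:q} only excludes an undisturbed steady state that earns a profit forever.
\end{rem}

\begin{rem}
The gain $K_\sigma$ in Theorem~\ref{thm:linear} has the zero pattern of $E$, as in~\cite{GTR}. On the orthant, (iv) determines $p$ exactly by at most $2^m$ linear programs with objective $\one^\top y$. In Theorem~\ref{thm:main}, \eqref{eq:regret} gives
\begin{equation}\label{eq:beta}
\beta(N)=p^\top x_0-p^\top x(N)-\sum_{t<N}g(t),
\end{equation}
so the controller only needs to observe the state and the cost incurred.
\end{rem}

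The first proof uses the following \emph{splitting rule}. Let $x=\sum_ix^i$ with finitely many parts $x^i\in\cC$. Admissible inputs for the parts add up to an admissible input for $x$. Conversely, $w=L_\tau x$ splits into the admissible inputs $w^i=L_\tau x^i$, with $\|w\|=\sum_i\|w^i\|$, and $u$ splits in the same way. Hence either player can run a separate strategy on each part and split the opponent's input among the parts. Each part then follows~\eqref{eq:sys}, and $g$, $a$ and $b$ add over the parts.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ be any self-financing solution. Lemma~\ref{lem:feedback} in the Appendix gives a controller~\eqref{eq:ctrl} that keeps $\beta\ge0$ and satisfies~\eqref{eq:gain}. It is stabilizing by~\eqref{eq:gain}. By~\eqref{eq:beta}, its cost is at most $p^\top x_0$ for every $w\in\ell_1$. Hence $V(x_0)\le p^\top x_0$, and (ii) implies (i).

Now assume (i). It remains to show that $V(x_0)=p^\top x_0$ for some self-financing solution $p$, and to find $\sigma$ and $\tau$. After any finite history, the continuation of a stabilizing controller $\mu$ is stabilizing from the state reached. Therefore its worst-case cost $J_\mu$ satisfies
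\begin{equation}\label{eq:dp}
J_\mu\ge\sum_{t<N}g(t)+V(x(N))
\end{equation}
along every finite history generated by $\mu$.

\emph{Step 1: $V$ is linear and solves the Bellman equation.}
We use Martin's theorem in the form~\cite[Theorem~20.5]{Kechris}. Two players alternately choose moves from an arbitrary set, subject to rules that always leave a legal move. If the plays won by the first player form a Borel set for the product of the discrete topologies, then one of the players has a winning strategy.

Fix $x_0$ and $\alpha<V(x_0)$. At each time the controller chooses $u(t)$, and then the disturbance chooses $w(t)$. The controller wins if $w\notin\ell_1$, or if $x\in\ell_1$ and $\sum_tg(t)\le\alpha$. This set is Borel, since every partial sum depends on finitely many moves. A winning strategy for the controller would give $V(x_0)\le\alpha$. So the disturbance has a strategy which, against every control sequence, ensures
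\begin{equation}\label{eq:win}
w\in\ell_1,\qquad\text{and}\qquad \sum_tg(t)>\alpha\ \text{ if }x\in\ell_1 .
\end{equation}

Let $x_0=x_0^1+x_0^2$ with $x_0^i\in\cC$, and let $\alpha_i<V(x_0^i)$. Against a stabilizing controller, let the disturbance run the strategies~\eqref{eq:win} on the two parts. Then $w\in\ell_1$, so $x\in\ell_1$. Both parts are summable because $\|x^i\|\le e^\top x$. The cost thus exceeds $\alpha_1+\alpha_2$, and so $V(x_0)\ge V(x_0^1)+V(x_0^2)$.

Conversely, run almost optimal stabilizing controllers on the two parts. A summable $w$ splits into summable $w^1,w^2$, so the combined controller is stabilizing, and $V(x_0)\le V(x_0^1)+V(x_0^2)$. By scaling, $V$ is also positively homogeneous. Hence $V(x)=p^\top x$ on $\cC$ for some $p\in\R^n$.

Inequality~\eqref{eq:dp} with $N=1$, together with~\eqref{eq:saddle}, gives $p\succeq T(p)$. Applying $u(0)=-K_\sigma x_0$ with $\sigma\in\Sigma(p)$, followed by an almost optimal stabilizing controller from $x(1)$, gives $p\preceq T(p)$. From now on $a$ and $b$ refer to this solution $p$.

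\emph{Step 2: almost optimal strategies.}
For every $x_0\in\cC$ and $\eta>0$, the following hold.
\begin{itemize}
\item[(C)] Some stabilizing controller ensures $\sum_{t\le N}a(t)\le\eta+\sum_{t<N}b(t)$ for all $N$ and all disturbances.
\item[(D)] Some disturbance strategy ensures $w\in\ell_1$ and $\sum_{t<N}b(t)\le\eta+\sum_{t<N}a(t)$ for all $N$ and all controls.
\end{itemize}
For (C), take $\mu$ with $J_\mu\le p^\top x_0+\eta$. By~\eqref{eq:regret} and~\eqref{eq:dp}, $\sum_{t\le N}(a(t)-b(t))\le\eta$. Since $u(N)$ does not depend on $w(N)$, we may take $w(N)$ with $b(N)=0$.

For (D), take~\eqref{eq:win} with $\alpha=p^\top x_0-\eta$. If the inequality failed at time $N$, then $\sum_{t<N}g(t)+V(x(N))<\alpha$. Continuing with an almost optimal stabilizing controller would contradict~\eqref{eq:win}.

\emph{Step 3: a linear bound on the effort of the disturbance.}
Consider the auxiliary game in which both regrets must vanish and the disturbance tries to be small. Its Bellman operator $R$ is defined by
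\[
R(h)^\top x=\max_{u:\,a(x,u)=0}\ \min_{w:\,b(x,w)=0}\big[\|w\|+h^\top x^+\big].
\]
Zero regret fixes the input coordinates at which $r+B^\top p$, respectively $F^\top p-\gamma$, is nonzero, and leaves the others free. The optimization again separates by coordinates. It is solved by $u=-K_\sigma x$ and $w=L_\tau x$, where $\sigma\in\Sigma(p)$ and $\tau\in\Theta(p)$ depend on $h$ but not on $x$. So $R$ is well defined, continuous and monotone, and $R(0)\succeq0$. The sequence $h_0=0$, $h_{k+1}=R(h_k)$ is therefore increasing. Put $\lambda_k=1+h_k^\top\bar x$, and let $\sigma_k$ be a maximizing sign vector at $h_k$. We claim that $\lambda_k$ is bounded.

Resetting the fixed coordinates of an admissible $w$ to their zero-regret values moves $w$ by at most a constant times $b(x,w)$. The same holds for $u$ and $a(x,u)$. Hence there is $C>0$, independent of $k$, such that
\begin{equation}\label{eq:onestep}
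\|w\|+h_k^\top x^++C\lambda_k\,b(x,w)\ge h_{k+1}^\top x
\end{equation}
for $u=-K_{\sigma_k}x$ and every admissible $w$. Call the use of $\sigma_{k-1},\dots,\sigma_0$ in turn the \emph{$k$-step test}. It has $a=0$. Started at $\zeta\in\cC$, it gives
\begin{equation}\label{eq:test}
\sum_{t<k}\|w(t)\|+C\lambda_k\sum_{t<k}b(t)\ge h_k^\top\zeta .
\end{equation}

Suppose that $\lambda_k\to\infty$. Along a subsequence, $\sigma_k$ equals a fixed $\bar\sigma$ and $h_k/\lambda_k\to v$, where $v\succeq0$ and $v^\top\bar x=1$. Dividing~\eqref{eq:onestep} by $\lambda_k$ and using $h_{k+1}\succeq h_k$ yields
\begin{equation}\label{eq:hold}
v^\top x^+\ge v^\top x-C\,b(x,w)\qquad\text{if }u=-K_{\bar\sigma}x .
\end{equation}
We construct a play against the strategy (D) for $x_0=\bar x$ and $\eta=1/(12C)$. All controls will have $a=0$, so that
\begin{equation}\label{eq:budget}
w\in\ell_1,\qquad\sum_tb(t)\le\eta .
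\end{equation}

Split the state into a stock $\xi$, initially $\bar x$, and a remainder, initially $0$. Both are controlled with the gain $-K_{\bar\sigma}$. The play proceeds in rounds. Call a round \emph{loud} if the sum of $\|w(t)\|$ over it is at least $1$, and \emph{quiet} otherwise. At the start of a round, let $j$ be the number of loud rounds so far and put $\theta=2^{-j-3}$. Remove the part $\zeta=\theta\xi/(v^\top\xi)$ from the stock. Since $v^\top\zeta=\theta$, some $k$ in the subsequence satisfies
\[
h_k^\top\zeta\ge1+\theta\lambda_k/2 .
\]
The round consists of running the $k$-step test on this part, which then joins the remainder. The values of $\|w\|$ and $b$ for a part are at most those for the whole state. So~\eqref{eq:test} shows that in a quiet round
\begin{equation}\label{eq:quiet}
\theta\le2C\sum_{t\text{ in the round}}b(t).
\end{equation}

The removals lower $v^\top\xi$ by at most $\sum_j2^{-j-3}=1/4$ over all loud rounds, and by at most $2C\eta$ over all quiet rounds. By~\eqref{eq:hold}, the dynamics lower it by at most $C\eta$. By induction, $v^\top\xi\ge1-1/4-3C\eta=1/2>\theta$ at the start of every round, so infinitely many rounds are played. Only finitely many are loud, because $w\in\ell_1$. After the last loud round $\theta$ is constant, and~\eqref{eq:quiet} gives $\sum_tb(t)=\infty$. This contradicts~\eqref{eq:budget} and proves the claim.

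Thus $h_k$ converges to some $h=R(h)\succeq0$. Let $\tau\in\Theta(p)$ be minimizing at $h$. Resetting $u$ as above gives a constant $C'$ such that, for every admissible $u$,
\begin{equation}\label{eq:effort}
\|w\|+h^\top x^+\le h^\top x+C'a(x,u)\qquad\text{if }w=L_\tau x .
\end{equation}

\emph{Step 4: $M_{\sigma\tau}$ is Schur for some $\sigma\in\Sigma(p)$.}
Suppose not. Proposition~\ref{prop:alt}(b) in the Appendix, after resetting $u$ once more, gives $z$ with $z^\top\bar x=1$ and a constant $C''>0$ such that
\[
z^\top x^+\ge z^\top x-C''a(x,u)\qquad\text{if }w=L_\tau x .
\]
Play $w=L_\tau x$ against the controller (C) for $x_0=\bar x$ and $\eta=1/(2C'')$. Then $b=0$, so $\sum_ta(t)\le\eta$ and $z^\top x(t)\ge1/2$ for all $t$. But~\eqref{eq:effort} gives $w\in\ell_1$, and the controller is stabilizing, so $x(t)\to0$. This is a contradiction.

\emph{Step 5: $p$ is self-financing.}
Let $x_0\in\cC$. If $h^\top x_0=0$, take $x(t)=M_{\sigma\tau}^tx_0$ with $\sigma$ from Step~4. This trajectory tends to zero and has $a=0$. Summing~\eqref{eq:effort} shows that $w=0$ along it, so it meets the definition.

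If $h^\top x_0>0$, then $h_k^\top x_0>0$ for some $k$. Run the $k$-step test with $w=0$. It has $a=0$, and $\eta=\sum_{t<k}b(t)$ is positive by~\eqref{eq:test}. Continue, still with $w=0$, using the controller (C) for $x(k)$ and this $\eta$. The resulting trajectory tends to zero and satisfies~\eqref{eq:sf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For $w=0$, \eqref{eq:q} gives $g+q^\top x^+\ge q^\top x$. Summing along the undisturbed trajectory of a stabilizing controller shows that $V(x_0)\ge q^\top x_0$. In particular, Theorem~\ref{thm:main} applies.

(iii)$\Rightarrow$(iv). Take the stabilizing solution as $y$, with its sign vector.

(iv)$\Rightarrow$(i). The law $u=-K_\sigma x$ is stabilizing and gives $g+y^\top x^+\le y^\top x$ for every admissible $w$. Its worst-case cost, and hence $V(x_0)$, is at most $y^\top x_0$.

(ii)$\Rightarrow$(iii). Write~\eqref{eq:rvi} as $p_{k+1}^\delta=S_\delta(p_k^\delta)$. Then
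\[
S_\delta(y)^\top x=\min_u\max_w\big[g-\delta\|w\|+\delta^2e^\top x+y^\top x^+\big],
\]
so $S_\delta$ is monotone. Since $q\preceq S_\delta(q)$, the sequence $p_k^\delta$ is increasing. Whenever it converges, $p^\delta=S_\delta(p^\delta)\succeq q$. For $\sigma\in\Sigma(p^\delta)$ we then have
\[
p^\delta\succeq s-K_\sigma^\top r+(A-BK_\sigma)^\top p^\delta+\delta^2e,\qquad
q\preceq s-K_\sigma^\top r+(A-BK_\sigma)^\top q .
\]
Subtracting, and applying Proposition~\ref{prop:alt}(a) to $d=p^\delta-q$, shows that $A-BK_\sigma$ is Schur. Let $p'$ be any limit point of $p^\delta$ as $\delta\downarrow0$. By continuity $p'=T(p')$. Also $\Sigma(y)\subseteq\Sigma(p')$ for $y$ near $p'$. Hence every such limit point is a stabilizing solution.

(i)$\Rightarrow$(ii). Take $p$ and the controller~\eqref{eq:ctrl} from Theorem~\ref{thm:main}. Note that $q\preceq p$. Let the disturbance use the maximizers for $S_\delta$ at $p_{k-1}^\delta,\dots,p_0^\delta$ in turn. With $c'=c\|e\|$, relations~\eqref{eq:gain} and~\eqref{eq:beta} give
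\begin{align*}
(p_k^\delta)^\top x_0
&\le\sum_{t<k}\big[g(t)-\delta\|w(t)\|+\delta^2e^\top x(t)\big]+q^\top x(k)\\
&\le p^\top x_0+c'\delta^2\|x_0\|+(c'\delta^2-\delta)\sum_{t<k}\|w(t)\| .
\end{align*}
For $\delta\le1/c'$, the limit $p^\delta$ therefore exists and $q\preceq p^\delta\preceq p+c'\delta^2e$. So $p^\delta$ stays bounded as $\delta\downarrow0$, and each limit point satisfies $p'\preceq p$. We showed above that $p'$ is a stabilizing solution, so $p\preceq p'$ by the proof of (iv)$\Rightarrow$(i). Hence $p^\delta\to p$, and $p$ is stabilizing.

The proof of (iv)$\Rightarrow$(i) also shows that $p\preceq y$ for every $y$ in (iv), and, with $y=p$, that the stated linear laws are optimal. The last assertion holds because $\Sigma(p^\delta)\subseteq\Sigma(p)$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
In a \emph{block} of length $k$, the disturbance plays $w=L_\tau x$ with $\tau$ taken from $\Theta(p_{k-1}),\dots,\Theta(p_0)$ in turn. By~\eqref{eq:saddle}, a block started at $x$ costs at least $p_k^\top x$. Fix $k$ and $\eta>0$, and begin with a block of length $k$. By~\eqref{eq:liminf}, the $j$th subsequent block can be given a positive length, depending on its initial state, so that it costs at least $-2^{-j}\eta$. The partial sums at the ends of the blocks are then at least $p_k^\top x_0-\eta$. Thus
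\begin{equation}\label{eq:lower}
\Vf(x_0)\ge p_k^\top x_0\qquad\text{for all }k\ge0 .
\end{equation}

(i)$\Rightarrow$(ii). By~\eqref{eq:liminf} and~\eqref{eq:lower}, $p_k^\top x$ is bounded for each $x\in\cC$. Since $\cC$ spans $\R^n$, the sequence $p_k$ is bounded. Its limit points are $\succeq0$ by~\eqref{eq:liminf}. Let $p_{k_i}\to p'$ and fix $k$. Along a further subsequence $p_{k_i-k}\to p''\succeq0$, so $p'=T^k(p'')\succeq T^k(0)=p_k$. Each limit point thus dominates every $p_k$, and hence every other limit point. So there is only one.

(ii)$\Rightarrow$(iii). This follows from~\eqref{eq:liminf} and the continuity of $T$.

(iii)$\Rightarrow$(i). The first inequality in~\eqref{eq:saddle} extends by linearity to the convex hull of $\Sigma(p)$. For such $\sigma$, the law $u=-K_\sigma x$ gives
\[
\sum_{t<N}g(t)\le p^\top x_0-p^\top x(N)\le p^\top x_0 .
\]
Hence $p_k^\top x_0\le\Vf(x_0)\le p^\top x_0$ for all $k$ and every solution $p\succeq0$. This proves (i), and the remaining claims follow on letting $k\to\infty$.
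\end{proof}

\section{Example: Removal of a harvested population}\label{sec:ex}
Let $x\ge0$ be the size of an invasive population that must eventually be removed. It causes damage, but the harvest $-u$ can be sold. Take
\[
x^+=\tfrac74x+u+\tfrac12w,\qquad |u|\le x,\quad|w|\le x,\qquad g=\tfrac34x+u .
\]
Condition~\eqref{eq:inv} holds, the sign condition~\eqref{eq:sign} fails, and~\eqref{eq:q} holds with $q=-1$. The Bellman equation
\[
p=\tfrac34+\tfrac74p-|1+p|+\tfrac12|p|
\]
has the three solutions $-7/5$, $-1/3$ and $1$. The last two are stabilizing. By Theorem~\ref{thm:linear}, $V(x_0)=-x_0/3$ and $u=-x$ is optimal. The value comes from neither the least nor the greatest solution, and the only nonnegative solution gives the wrong answer.

Next consider a population that yields revenue while it is kept:
\[
x^+=x+\tfrac14u+\tfrac12w_2,\qquad |u|,|w_1|,|w_2|\le x,\qquad g=-x-u-2w_1 .
\]
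Both hypotheses of~\cite{GTR} hold. They lead to $p=0$ and the law $u=x$, which makes the plant unstable. Condition~\eqref{eq:q} fails, since $u=0$ gives a profitable steady state. We show that $V=0$, but that memory is needed to achieve any finite cost.

The disturbance $w_1=w_2=-x$ gives $g=x-u\ge0$ and $x^+\le\frac34x$. It is summable, so $V\ge0$. For $p=0$ we have $a=x-u$ and $b=2x+2w_1$. In~\eqref{eq:ctrl}, take
\[
u=x\quad\text{if }\beta<4x,\qquad u=-x\quad\text{otherwise.}
\]
Then $a\le\beta$, so $\beta$ stays nonnegative and the cost is at most $0$ by~\eqref{eq:beta}. At each step $\beta-4x$ changes by $x+2w_1-2w_2$. If $w\in\ell_1$ and $x\notin\ell_1$, this quantity would tend to infinity. Eventually $x^+=\frac34x+\frac12w_2$, which forces $x\in\ell_1$. So the controller is stabilizing, and $V=0$.

Now let $u=\mu(x)$ be any static policy, linear or not, that is stabilizing from $x_0>0$. Its undisturbed trajectory must reach a state $\hat x$ with $\mu(\hat x)<\hat x$. Let $w_1=-x$ throughout, so that $g=x-u\ge0$. Let $w_2=0$ until $\hat x$ is reached, then $w_2=-u/2$ for $N$ steps, which holds the state at $\hat x$, and then $w_2=-x$. This disturbance is summable, and the cost is at least $N(\hat x-\mu(\hat x))$. The worst-case cost is therefore infinite. So the memory in Theorem~\ref{thm:main} cannot be removed, and the optimality of linear laws in Theorem~\ref{thm:linear} can fail without~\eqref{eq:q}.

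Finally, the regularization in~\eqref{eq:rvi} is needed. Suppose that a population can be held at no cost or removed at an uncertain cost:
\[
x_1^+=\tfrac12(x_1+u),\qquad x_2^+=\tfrac12(x_1-u),\qquad |u|\le x_1,\quad|w|\le x_2,\qquad g=w .
\]
Here $T(y)=(\min\{y_1,y_2\},1)$, and $q=0$ is the greatest vector satisfying~\eqref{eq:q}. Ordinary value iteration from $q$ stops at $(0,1)$. The only stabilizing solution is $(1,1)$, and~\eqref{eq:rvi} with $e=\one$ gives $p^\delta=(1-\delta+2\delta^2,\,1-\delta+\delta^2)$ for $\delta<1$.

\section{CONCLUSIONS}
With stabilizing controllers and summable disturbances, the linear value function found in~\cite{GTR} does not depend on the sign of the cost. It follows from invariance of a proper cone and finiteness of the value. The cost affects the form of the optimal controller. One scalar memory state is enough whenever the value is finite, and a sparse static gain is enough if~\eqref{eq:q} also holds. Without the stability constraint, the theorem of~\cite{GTR} holds under~\eqref{eq:liminf}, which its conclusion requires.

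When~\eqref{eq:q} fails, we have given neither a finite test for $V>-\infty$ nor an algorithm for the least self-financing solution. These questions are left open.

\section{Appendix}
\subsection{Feedback Construction and Stability Tests}
Both statements below assume~\eqref{eq:inv} and are independent of the three theorems.

\begin{lem}\label{lem:feedback}
Let $p$ be a self-financing solution of the Bellman equation. Then there are a map $\kappa:\cC\times\R_+\to\R^m$ and a constant $c$ such that~\eqref{eq:ctrl} produces admissible controls, keeps $\beta\ge0$ and satisfies~\eqref{eq:gain}, for all $x_0\in\cC$ and all admissible disturbances.
\end{lem}

\begin{proof}
Call $u$ \emph{affordable} at $(x,\beta)\in\cC\times\R_+$ if $|u|\le Ex$ and $a(x,u)\le\beta$. Such a control keeps $\beta^+=\beta-a+b$ nonnegative. Let $W(x,\beta)$ be the infimum of $\sum_t\|x(t)\|$ over trajectories from $(x,\beta)$ with $w=0$ and affordable controls. The function $W$ is positively homogeneous and nonincreasing in $\beta$. By~\eqref{eq:sf}, from every $(x,0)$ some such trajectory has $x(t)\to0$.

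We first parametrize the affordable controls continuously. For $\sigma\in[-1,1]^m$, let $\hat\sigma_i$ be the sign of $(r+B^\top p)_i$ if this entry is nonzero, and let $\hat\sigma_i=\sigma_i$ otherwise. Put
\[
\phi(x,\beta,\sigma)=-\theta K_\sigma x-(1-\theta)K_{\hat\sigma}x,
\]
where $\theta$ is the largest number in $[0,1]$ with $\theta\,a(x,-K_\sigma x)\le\beta$. As $\sigma$ varies, $\phi$ ranges over exactly the affordable controls. Where $a(x,-K_\sigma x)>0$, the number $\theta$ depends continuously on $(x,\beta,\sigma)$. Where $a(x,-K_\sigma x)=0$, we have $K_\sigma x=K_{\hat\sigma}x$. Hence $\phi$ is continuous everywhere.

For each $x\in\cC$ with $\|x\|=1$, some finite sequence of parameters $\sigma(t)$ leads from $(x,0)$ to $\|x(N)\|<1/2$. The same sequence works near $x$. By compactness, $N$ can be bounded uniformly. Repeating this halving, and using that a larger $\beta$ leaves more controls affordable, gives
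\[
W(x,\beta)\le c_0\|x\|
\]
for some constant $c_0$.

It follows that $W$ is the infimum, over $N$ and $\sigma(\cdot)$, of the continuous functions $\sum_{t<N}\|x(t)\|+c_0\|x(N)\|$. So $W$ is upper semicontinuous. On the other hand, $\sum_t\|x(t)\|$ is jointly lower semicontinuous in $(x,\beta)$ and $\sigma(\cdot)$, and $\sigma(\cdot)$ ranges over the compact space $([-1,1]^m)^{\mathbb N}$. So the infimum defining $W$ is attained, and $W$ is lower semicontinuous. Thus $W$ is continuous.

Let $u=\kappa(x,\beta)$ be the first control of a minimizing trajectory. Choose $c_1$ with $a(x,u)\le c_1\|x\|$ for all admissible pairs. The total of $a$ along the minimizing trajectory is at most $c_0c_1\|x\|$. Its controls therefore remain affordable when $\beta$ is replaced by $\beta'=\min\{\beta,c_0c_1\|x\|\}$, and
\[
W\big(Ax+Bu,\ \beta'-a(x,u)+b(x,0)\big)\le W(x,\beta)-\|x\| .
\]

For $\|x\|=1$ and admissible $w$, the point $(x^+,\beta'-a(x,u)+b(x,w))$ lies in a fixed compact subset of $\cC\times\R_+$. Its distance from the corresponding point for $w=0$ is at most a constant times $\|w\|$. On that set $W$ is uniformly continuous and bounded. Its values at the two points therefore differ by at most $\frac12+c_2\|w\|$, for some constant $c_2$. Since $W$ is homogeneous and nonincreasing in $\beta$, we obtain
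\[
W(x^+,\beta^+)\le W(x,\beta)-\tfrac12\|x\|+c_2\|w\|
\]
for all $(x,\beta)$ and all admissible $w$. Summation gives~\eqref{eq:gain} with $c=2\max\{c_0,c_2\}$.
\end{proof}

\begin{prop}\label{prop:alt}
(a) If $M\cC\subseteq\cC$, $d\succeq0$ and $d\succeq M^\top d+\varepsilon e$ for some $\varepsilon>0$, then $M$ is Schur.

(b) Let $p$ solve the Bellman equation and let $\tau\in[-1,1]^l$. If no $M_{\sigma\tau}$ with $\sigma\in\Sigma(p)$ is Schur, then there is $z\succeq0$ with $z^\top\bar x=1$ such that $z^\top x^+\ge z^\top x$ whenever $x\in\cC$, $a(x,u)=0$ and $w=L_\tau x$.
\end{prop}

\begin{proof}
(a) For $x\in\cC$, summation gives $\varepsilon\sum_t\|M^tx\|\le d^\top x$. Since $\cC$ spans $\R^n$, we get $M^t\to0$.

(b) Define $D$ by
\[
D(z)^\top x=\min_{u:\,a(x,u)=0}z^\top(Ax+Bu+FL_\tau x).
\]
Minimizing by coordinates shows that $D(z)=M_{\sigma\tau}^\top z$ for some $\sigma\in\Sigma(p)$ that depends only on $z$. The map $D$ is continuous, monotone and positively homogeneous. The sequence $z_0=0$, $z_{k+1}=e+D(z_k)$ is increasing. If it converged, its limit would satisfy the hypothesis of (a) for some $M_{\sigma\tau}$ with $\sigma\in\Sigma(p)$, contrary to assumption. So $z_k^\top\bar x\to\infty$. Dividing $z_k\preceq e+D(z_k)$ by $z_k^\top\bar x$ and passing to a convergent subsequence gives $z\succeq0$ with $z^\top\bar x=1$ and $z\preceq D(z)$.
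\end{proof}

\end{document}
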